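# A Short Proof of Linear Convergence for Greedy 2-Coordinate Updates with an Equality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit greedy 2-coordinate descent for minimizing a smooth function whose variables have a fixed sum. Ramesh, Mishkin and Schmidt showed that it converges linearly under the proximal Polyak–Łojasiewicz inequality in the 1-norm. Their proof and its later refinement both solve a constrained steepest descent problem. We show that this problem need not be solved: it suffices to center the gradient and apply Hölder's inequality. The resulting proof takes a few lines and gives the refined factor $1-2\mu_1/L$, which implies the original factor $1-\mu_1/(4L)$.

## 1. Introduction

Coordinate descent methods reduce an objective by changing a few variables at a time. We consider them for the problem

$$\min_{x\in\mathbb R^n} f(x),\quad\text{subject to }\sum_{i=1}^n x_i=c, \tag{1}$$

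where a step must change at least two variables to remain feasible. The greedy choice is to decrease the variable with the largest partial derivative and increase the one with the smallest. With bound constraints added, updates of this type are used to train support vector machines [2].

Tseng and Yun [10] and Beck [1] gave early analyses of greedy rules under an equality constraint. Ramesh, Mishkin and Schmidt [8, Theorem 4] obtained the dimension-independent factor $1-\mu_1/(4L)$. Here $L$ is the smoothness constant and $\mu_1$ is the proximal Polyak–Łojasiewicz (Prox-PL) constant in the 1-norm. They form the Lagrangian of steepest descent in the 1-norm, construct a two-coordinate candidate, verify a subgradient condition in every coordinate, and rescale the candidate to match the greedy step.

The simplest earlier proof we know is that of Ramesh et al. [9, Theorem 2.3], which is stated for twice-differentiable $f$ and improves the factor to $1-2\mu_1/L$. It converts the Euclidean model on a pair of coordinates into a 1-norm model. It then applies a lemma, proved in a separate appendix, which says that the $n$-dimensional 1-norm model has a minimizer supported on two coordinates.

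In this note we *remove the steepest descent step from the analysis*. Let $r$ be half the difference between the largest and smallest partial derivatives at $x$, let $x^+$ be the next iterate, and let $\mathcal D$ be the quantity in the Prox-PL inequality. The whole argument is

$$2\mu_1\big(f(x)-f^*\big)\;\le\;\mathcal D(x,L)\;\le\;r^2\;\le\;L\big(f(x)-f(x^+)\big).$$

The three steps are the hypothesis, Hölder's inequality and the descent lemma.

The rate is that of [9], and our tools are known. Comparing both progress and suboptimality with a dual norm of the gradient is the standard analysis of unconstrained greedy methods [4, 6, 7]. The centered form of Hölder's inequality is classical in the theory of Markov chains; see [3, Example 10 and Lemma 14]. Lee and Yun [5, Lemma 4] use a related shift of the gradient, followed by Cauchy–Schwarz, for an almost cyclic method. Our contribution is to observe that centering lets the unconstrained argument apply directly to (1).

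## 2. Notations and Definitions

Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be differentiable. We write $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector, and $\nabla_b f$ for the partial derivatives indexed by a block $b=\{i,j\}$. A point $x$ is *feasible* if $\langle\mathbf 1,x\rangle=c$. The optimal value $f^*$ of (1) is assumed finite.

**Smoothness.** We call $f$ *$L$-smooth on pairs*, where $L>0$, if

$$\|\nabla_b f(x+d)-\nabla_b f(x)\|_2\le L\|d\|_2$$

for every feasible $x$, every block $b=\{i,j\}$ and every $d=t(e_j-e_i)$ with $t\in\mathbb R$. This holds whenever $\nabla f$ is $L$-Lipschitz in the Euclidean norm. For such $d$, Cauchy–Schwarz gives

$$f(x+d)-f(x)-\langle\nabla f(x),d\rangle=\int_0^1\langle\nabla f(x+sd)-\nabla f(x),d\rangle\,ds\le\frac L2\|d\|_2^2 .$$

This is the usual descent lemma, which we write as

$$f\big(x+t(e_j-e_i)\big)\le f(x)-t\big(\nabla_i f(x)-\nabla_j f(x)\big)+Lt^2. \tag{2}$$

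**Prox-PL inequality in the 1-norm [4, 8].** For feasible $x$ and $\alpha>0$, define

$$\mathcal D(x,\alpha)=-2\alpha\min_{d:\,\langle\mathbf 1,d\rangle=0}\Big[\langle\nabla f(x),d\rangle+\frac\alpha2\|d\|_1^2\Big].$$

The inequality holds with constant $\mu_1>0$ if

$$\tfrac12\mathcal D(x,L)\ge\mu_1\big(f(x)-f^*\big)\quad\text{for all feasible }x. \tag{3}$$

In [8] this is written for $F=f+g$, where $g$ is zero on the feasible set and $+\infty$ elsewhere. At feasible points $F=f$, and their $\mathcal D_g$ is our $\mathcal D$.

**Center and radius.** The partial derivatives at $x$ lie in an interval with center and radius

$$m(x)=\tfrac12\Big(\max_i\nabla_i f(x)+\min_j\nabla_j f(x)\Big),\qquad r(x)=\tfrac12\Big(\max_i\nabla_i f(x)-\min_j\nabla_j f(x)\Big).$$

Thus $\|\nabla f(x)-m(x)\mathbf 1\|_\infty=r(x)$.

## 3. Algorithm and Theoretical Results

The method, called q-2-GCD in [8], follows the GS-q rule [10]: it chooses the pair and the step $t$ that minimize the right side of (2). For a fixed pair, the best step is $t=(\nabla_i f(x)-\nabla_j f(x))/(2L)$, and the right side then equals $f(x)-Lt^2$. The best pair therefore consists of a largest and a smallest partial derivative, and its step is $t=r(x)/L$.

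**Algorithm 1** (q-2-GCD). Start from a feasible $x^0$. For $k=0,1,\dots$:

1. Pick distinct $i\in\arg\max_\ell\nabla_\ell f(x^k)$ and $j\in\arg\min_\ell\nabla_\ell f(x^k)$, breaking ties arbitrarily.
2. Set $x^{k+1}=x^k+\dfrac{r(x^k)}{L}(e_j-e_i)$.

The entries of each step sum to zero, so all iterates are feasible.

### 3.1. Convergence Analysis

We begin with the progress of one step, which is the bound in [8, Proposition 2].

**Proposition 1** *If $f$ is $L$-smooth on pairs, then $f(x^{k+1})\le f(x^k)-r(x^k)^2/L$.*

**Proof** Write $r=r(x^k)$. In (2) we have $t=r/L$ and $\nabla_i f(x^k)-\nabla_j f(x^k)=2r$, so the last two terms sum to $-2r^2/L+r^2/L=-r^2/L$. ■

#### 3.1.1. Centering the gradient

The same quantity $r^2$ bounds $\mathcal D$, because a feasible direction is orthogonal to every constant vector.

**Lemma 2** *For every feasible $x$ and every $\alpha>0$, we have $\mathcal D(x,\alpha)\le r(x)^2$.*

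**Proof** Write $m=m(x)$ and $r=r(x)$. If $\langle\mathbf 1,d\rangle=0$, then Hölder's inequality gives

$$-\langle\nabla f(x),d\rangle=\langle m\mathbf 1-\nabla f(x),d\rangle\le r\|d\|_1 .$$

Hence, for every such $d$,

$$-2\alpha\Big[\langle\nabla f(x),d\rangle+\frac\alpha2\|d\|_1^2\Big]\le 2\alpha r\|d\|_1-\alpha^2\|d\|_1^2=r^2-\big(r-\alpha\|d\|_1\big)^2\le r^2. \qquad ■$$

Up to scaling, $m$ is the Lagrange multiplier computed in [8, Appendix A.4]. Subtracting it at the outset bounds all feasible directions at once, so there is no minimizer to find and no optimality condition to check.

#### 3.1.2. Convergence rate

**Theorem 3** *Suppose that $f$ is $L$-smooth on pairs and satisfies (3). Then, for all $k\ge0$, the iterates of Algorithm 1 satisfy*

$$f(x^k)-f^*\le\Big(1-\frac{2\mu_1}{L}\Big)^k\big(f(x^0)-f^*\big). \tag{4}$$

*They also satisfy the bound of [8, Theorem 4],*

$$f(x^{k+1})-f^*\le\Big(1-\frac{\mu_1}{4L}\Big)^k\big(f(x^0)-f^*\big). \tag{5}$$

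**Proof** Let $\Delta_k=f(x^k)-f^*\ge0$ and $\rho=1-2\mu_1/L$. By Proposition 1, Lemma 2 and (3), in that order,

$$\Delta_{k+1}\le\Delta_k-\frac{r(x^k)^2}{L}\le\Delta_k-\frac{\mathcal D(x^k,L)}{L}\le\rho\,\Delta_k .$$

If $\rho\ge0$, induction gives (4), and (5) follows because $\rho^{k+1}\le\rho^k\le(1-\mu_1/(4L))^k$. If $\rho<0$, the display forces every $\Delta_k$ to be zero, and both bounds hold trivially. ■

## 4. Conclusion

We proved the linear rate of greedy 2-coordinate descent from the descent lemma, Hölder's inequality and a completed square. The proof needs no Lagrangian, subdifferential, sparse-minimizer lemma or conversion between norms, and it assumes neither convexity nor second derivatives. The key point is that the radius $r$ plays the same role under a sum constraint as $\|\nabla f\|_\infty$ does without one. Appendix A, which the proof does not use, shows that the constant in (4) cannot be improved.

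## Appendix A. Additional proofs

### A.1. Equality in Lemma 2

The direction $d=\frac{r}{2\alpha}(e_j-e_i)$, with $i$ and $j$ chosen as in Algorithm 1, makes every inequality in the proof of Lemma 2 an equality. So $\mathcal D(x,\alpha)=r(x)^2$ for every $\alpha>0$, and (3) is equivalent to

$$\Big(\max_i\nabla_i f(x)-\min_j\nabla_j f(x)\Big)^2\ge8\mu_1\big(f(x)-f^*\big)\quad\text{for all feasible }x.$$

### A.2. The factor in Theorem 3 is attained

Let $n$ be even, $c=0$ and $f(x)=\frac L2\|x\|_2^2$, so that $f^*=0$. For feasible $x$, take $d=-x/n$ in the definition of $\mathcal D$. Since $\|x\|_1^2\le n\|x\|_2^2$,

$$\mathcal D(x,L)\ge\frac{2L^2}{n}\|x\|_2^2-\frac{L^2}{n^2}\|x\|_1^2\ge\frac{L^2}{n}\|x\|_2^2=\frac{2L}{n}f(x).$$

Thus (3) holds with $\mu_1=L/n$. Let half the entries of $x^0$ equal $1$ and the other half equal $-1$. Then $r(x^0)=L$, and the first step sets one entry of each sign to zero. Therefore

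$$f(x^1)=\Big(1-\frac2n\Big)f(x^0)=\Big(1-\frac{2\mu_1}{L}\Big)f(x^0),$$

which is equality in (4) at $k=1$. Hence the constant $2$ in (4) cannot be replaced by a larger one.
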